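# The Minimum Key Rate of Secure Network Coding When a Non-Source Node Generates the Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhuri, Langberg, and Effros determined the secure unicast capacity of an acyclic unit-capacity network when an eavesdropper reads $z$ links and all randomness comes from one node other than the source. Their code spends $z$ key symbols per network use, an amount known to be optimal when the source generates the keys. This work asks how far their key can be shortened without loss of rate. We give a necessary and sufficient condition, checkable by max-flow computations, for key rate $z$ to be optimal. For the remaining networks we prove a lower bound, and we give examples that meet it with a key barely longer than the message. We then show, using Yashfe's theorem on almost entropic matroids, that it is undecidable whether a given network meets the bound. Here $z$ is part of the input and exceeds the source-terminal min-cut by just one. In some networks only nonlinear codes meet the bound.

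## I. Introduction

We consider a source $S$ that sends a message to a terminal $T$ over a directed acyclic network with unit-capacity edges. Following Cai and Yeung [2], the message must be independent of the symbols on any $z$ edges. A single node $K$ generates all random keys.

For $K\neq S$, Chaudhuri, Langberg, and Effros [1] expressed the secure capacity in terms of min-cuts. They achieved it with a random linear code that uses $z$ key symbols per network use. For $K=S$, Yeung and Cai [3] proved that no capacity-achieving code uses less. The size of source-generated keys is studied further in [4], [5], and limited randomness in erasure networks in [6]. We know of no corresponding study in the model of [1].

When $K\ne S$, the key can sometimes be shortened. Take $z=2$, one edge from $S$ to $T$, and three edges from $K$ to each of $S$ and $T$. The capacity is 1. Over two network uses, $K$ sends symbols $N_1,N_2,N_3$ to both nodes, one symbol per edge, and $S$ sends
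$$(M_1+N_1+N_3,\;M_2+N_2+N_3).$$
Any two edges are independent of $(M_1,M_2)$, and the key rate is $3/2$. In this example the eavesdropper can read an entire $S$–$T$ cut, which would make the capacity zero if $K$ were $S$.

We determine exactly when the key of [1] can be shortened, and we bound the possible saving. The exact saving, however, encodes multiple-unicast network coding, and deciding whether it reaches a given value is impossible.

Earlier hardness results for secure network coding use unequal capacities or restricted wiretap sets [7], or let many nodes generate keys [8]. Our networks have none of these features, and their secure capacity is given by [1]. From [7], [8] we take the idea of forcing a key to be cancelled inside the network. In our reduction, cancellation is forced by a shortage of randomness. Undecidability of network coding and of related entropy problems was established in [9]–[11], and we reduce from the problem treated in [11].

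Our reduction must make an arbitrary nonlinear code perfectly secure, with a deterministic source and no additional key. We do this with the improved sunflower lemma [12]–[14]. The device of combining pigeonholing with sunflowers goes back to Erdős and Sárközy [15].

Section II gives the model and Section III the results. Sections IV and V contain the achievability and converse proofs for our bounds. The reduction appears in Section VI and its consequences in Section VII. Lemmas are proven in Section VIII and claims in the Appendix.

## II. Network Model

The model has the following components.

- (a) A finite directed acyclic graph $\mathcal G=(\mathcal V,\mathcal E)$, possibly with parallel edges, and distinct nodes $S,K,T$.
- (b) A message $M$, held by $S$ and uniform on a finite set.
- (c) A key $N$, held by $K$, which is finite-valued and independent of $M$.
- (d) An eavesdropper that reads a set $\mathcal W$ of at most $z$ edges.

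### A. Network Code and Key Rate

A code over a finite alphabet $\Sigma$, $|\Sigma|\ge2$, assigns a symbol $X_e\in\Sigma$ to each edge $e=(u,v)$. This symbol is a function of the incoming symbols $X_{\mathrm{In}(u)}$, together with $M$ if $u=S$ and $N$ if $u=K$. The code is *$z$-secure* if $X_{\mathrm{In}(T)}$ determines $M$ and $I(M;X_{\mathcal W})=0$ whenever $|\mathcal W|\le z$.

Entropies are taken to base $|\Sigma|$, so the message rate is $H(M)$ and the key rate is $H(N)$. A code is *linear*, of blocklength $n$, if $\Sigma=\mathbb F_q^n$, both $M$ and $N$ are uniform on $\mathbb F_q$-vector spaces, and all functions are linear.

The *minimum key rate* $\rho(R)$ is the least $\rho$ such that, for every $\epsilon>0$, some $z$-secure code has $H(M)\ge R-\epsilon$ and $H(N)\le\rho+\epsilon$. Running independent copies of a code for a fraction of the time shows that
$$\rho(\theta R)\le\theta\rho(R),\qquad 0\le\theta\le1. \tag{1}$$

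### B. The Cut Sets

As in [1], $C_{K-S}$, $C_{K-T}$, $C_{S-T}$ and $C_{KS-T}$ denote min-cut values, the last from $\{K,S\}$ to $T$. We abbreviate
$$c=C_{S-T},\qquad d=C_{KS-T},\qquad R_{\max}=\min(c,\,d-z).$$
Throughout, we assume that
$$1\le z\le C_{K-S}\qquad\text{and}\qquad R_{\max}>0. \tag{2}$$
Then $C_{K-T}\ge\min(C_{K-S},d)\ge z$. By [1], the secure capacity is $R_{\max}$ and $\rho(R_{\max})\le z$.

### C. Nearly Solvable Instances

An *instance* of non-secure network coding is an acyclic network with source nodes $s_1,\dots,s_k$, which have no incoming edges, and a list of demands. Node $s_j$ holds a symbol $Y_j$. A demand asks a non-source node to decode one of the $Y_j$. In a *$k$-unicast* instance, each $Y_j$ is demanded exactly once, at a node $t_j$.

A code of size $Q\ge2$ uses the alphabet $\mathbb Z_Q$ for all sources and edges. A source tuple is *good* if all demands are decoded correctly on it. The instance is *nearly solvable* if, for every $\epsilon>0$, some code of some size $Q$ has at least $Q^{k-\epsilon}$ good tuples. Instances that support unit rates with zero or vanishing error are nearly solvable. We neither use nor claim the converse.

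A set function $h$ is *almost entropic* if it is a limit of positive multiples of entropy functions of finite random vectors. These functions form the convex cone $\overline{\Gamma^*_n}$ and satisfy all Shannon inequalities [16]. We write $h(A|B)=h(A,B)-h(B)$, and we use "determines" and "independent" for $h$ as for entropy.

An *entropic solution* of an instance is an almost entropic $h$ on the source and edge symbols such that:

- every symbol has $h\le1$, and $h(Y_1,\dots,Y_k)=k$;
- the inputs of each node determine its outgoing symbols and the symbols it demands.

The following two claims are proven in the Appendix by standard arguments.

**Claim 1.** *Let $h$ be almost entropic on a finite set $I$, with $h(i)\le1$ for all $i\in I$. For every $\epsilon>0$ there are $Q\ge2$ and $\mathcal L\subseteq\mathbb Z_Q^I$ with $|\mathcal L|\ge Q^{h(I)-\epsilon}$ such that, whenever $h(i|J)=0$, coordinate $i$ of a word in $\mathcal L$ is a function of its coordinates in $J$.*

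**Claim 2.** *An instance is nearly solvable if and only if it has an entropic solution.*

## III. Results

Our first theorem identifies the networks in which the key of [1] cannot be shortened.

**Theorem 1.** *Assume (2). Then $\rho(R_{\max})=z$ if and only if at least one of the following holds:*

- *(a) $z\le c$;*
- *(b) $d\le c+z$;*
- *(c) for some edge $(u,v)$ of some minimum $S$–$T$ cut, there is a set of $z$ edges separating $K$ from both $S$ and $u$.*

*Under (a) or (b), $\rho(R)=zR/R_{\max}$ for all $0\le R\le R_{\max}$. If none of the three conditions holds, a linear code achieves capacity with key rate $z-\frac{z-c}{2c+1}$.*

All three conditions can be tested by max-flow computations. Condition (c) is not a function of the four cut values. For example, let $z=2$ and take two edges $K\to S$, two edges $S\to u$, one edge $u\to T$, and three edges $K\to T$. Then $\rho(1)=2$. Adding an edge $K\to u$ changes none of the four values but gives $\rho(1)\le5/3$.

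The second theorem bounds the saving.

**Theorem 2.** *Assume (2), $z>c$ and $d>c+z$, so that $R_{\max}=c$. Let*
$$z^-=\min(C_{K-S},\,d-c),\qquad z^+=\min_{\mathcal F}\,|\mathrm{mincut}_{\mathcal G-\mathcal F}(K,T)|,$$
*where $\mathcal F$ ranges over the minimum $S$–$T$ cuts. Then, for $0\le R\le c$,*
$$\frac{z^+}{z^+-z+c}\,R\;\le\;\rho(R)\;\le\;\frac{z^-}{z^--z+c}\,R. \tag{3}$$
*The upper bound is achieved by linear codes.*

The definitions give $z\le z^-\le d-c\le z^+\le d$. Hence, if $C_{K-S}\ge d-c$, the ratio of the two bounds is at most $1+\frac{c(z-c)}{d(d-z)}<2$.

The bounds coincide in the network with $c<z$ edges $S\to T$ and $a>z$ edges from $K$ to each of $S$ and $T$. There $\rho(c)=ca/(a-z+c)$, which tends to $c$ as $a$ grows. The key of [1] can thus be shortened by a factor arbitrarily close to $z/c$, and by (3) never by more.

The third theorem describes how hard it is to close the gap in (3).

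**Theorem 3.** *From any $k$-unicast instance $\mathcal I$ one can construct, in polynomial time, a network with $c=k$ that satisfies the hypotheses of Theorem 2 for $z=k+1$. In this network the lower bound in (3) reads*
$$\rho(k)\ge k+\frac1{2k+1},$$
*and equality holds if and only if $\mathcal I$ is nearly solvable.*

**Corollary 1.** *Consider networks satisfying the hypotheses of Theorem 2 with $z=c+1$, where $z$ is not fixed.*

1. *No algorithm decides whether $\rho(R_{\max})$ equals the lower bound in (3).*
2. *In some such network the lower bound is attained, but linear codes cannot approach it over any finite fields and blocklengths.*

By Theorem 1(a), $z=c+1$ is the first case in which such a result is possible.

## IV. Proof of Theorems 1 and 2: Achievability

We use the following refinement of the random linear code of [1]. It is proven in Section VIII-A.

**Lemma 1.** *Let $\mathcal G'$ be an acyclic network, and let $R',\rho'$ be positive integers with $R'\le C_{S-T}(\mathcal G')$ and $R'+\rho'\le C_{KS-T}(\mathcal G')$. Call an edge set $\mathcal W$ covered if $|\mathcal W|\le\rho'$ and, for every node set $\mathcal X$ containing $S$ but not $K$, the number of edges of $\mathcal W$ with an endpoint in $\mathcal X$ is at most the number of edges entering $\mathcal X$.*

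*For large $q$ there is a linear code of blocklength 1, with $M\in\mathbb F_q^{R'}$ and $N\in\mathbb F_q^{\rho'}$, in which $T$ decodes $M$ and $I(M;X_{\mathcal W})=0$ for every covered $\mathcal W$.*

Taking $\mathcal G'=\mathcal G$, $R'=R_{\max}$ and $\rho'=z$ recovers the code of [1]. With (1), it gives $\rho(R)\le zR/R_{\max}$.

To save key, we forward part of the ciphertext unchanged, so that repeated taps on one path reveal the same symbols. Assume $z>c$ and $d>c+z$. Fix $c$ edge-disjoint $S$–$T$ paths, a node $x_i\ne T$ on the $i$-th path, and integers $p\ge1$ and $y\ge0$. Form $\mathcal G'$ by replacing each edge with $p$ parallel copies and adding, for each $i$, $y$ *shortcut* edges from $x_i$ to $T$.

A blocklength-1 code on $\mathcal G'$ gives a code of blocklength $p+y$ on $\mathcal G$, in which the symbols on the shortcuts from $x_i$ are forwarded along the $i$-th path. The view of any $z$ edges of $\mathcal G$ is contained in $X_{\mathcal W'}$, where $\mathcal W'$ consists of their $pz$ copies and all $cy$ shortcuts. Put
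$$R'=c(p+y),\qquad \rho'=pz+cy.$$
If Lemma 1 applies and every such $\mathcal W'$ is covered, we obtain a $z$-secure code with message rate $c$ and key rate
$$\frac{pz+cy}{p+y}. \tag{4}$$

### A. The Upper Bound of Theorem 2

Take $p=c$, $y=z^--z$ and $x_i=S$, so that $\rho'=cz^-$. Then
$$C_{S-T}(\mathcal G')=c^2+cy=R',\qquad C_{KS-T}(\mathcal G')=cd+cy\ge R'+\rho',$$
where the inequality uses $c+z^-\le d$. At least $c\,C_{K-S}\ge\rho'$ edges enter any set containing $S$ but not $K$, so every $\mathcal W'$ is covered. Now (4) and (1) give the upper bound in (3). ∎

### B. The Improvement in Theorem 1

Suppose that (a), (b) and (c) all fail. The source sides of minimum $S$–$T$ cuts are closed under intersection, so there is a smallest one, $\mathcal A_0$. Each of our $c$ paths contains exactly one edge leaving $\mathcal A_0$. Let $x_i$ be the tail of that edge, and take $p=2c$ and $y=1$.

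Consider a node set containing $S$ but not $T$. If exactly $c$ edges of $\mathcal G$ leave it, then it contains $\mathcal A_0$, and $pc+c$ edges of $\mathcal G'$ leave it. Otherwise, at least $p(c+1)\ge pc+c$ edges of $\mathcal G'$ leave it. Thus $C_{S-T}(\mathcal G')\ge R'$. Moreover,
$$C_{KS-T}(\mathcal G')\ge p(c+z+1)=R'+\rho'.$$

Now let $\mathcal X$ contain $S$ but not $K$. If $\mathcal X$ contains no endpoint of a shortcut, then at most $pz$ edges of $\mathcal W'$ touch it, while at least $pz$ edges enter it.

In the other case, at least $z+1$ edges of $\mathcal G$ enter $\mathcal X$. If some $x_i\in\mathcal X$, this holds because (c) fails. If $T\in\mathcal X$, the entering edges and a minimum $S$–$T$ cut together separate $\{K,S\}$ from $T$, so at least $d-c\ge z+1$ edges enter. Hence at least $p(z+1)\ge\rho'$ edges of $\mathcal G'$ enter $\mathcal X$.

Every $\mathcal W'$ is therefore covered, and (4) equals $z-\frac{z-c}{2c+1}$. ∎

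## V. Proof of Theorems 1 and 2: Converse

Fix a $z$-secure code, not necessarily linear. Every edge symbol is a function of $(M,N)$, so
$$H(X_{\mathcal W})=H(X_{\mathcal W}|M)\le H(N)\qquad\text{if }|\mathcal W|\le z. \tag{5}$$
If $\mathcal F$ separates $S$ from $T$, then $(X_{\mathcal F},N)$ determines $M$, so
$$H(X_{\mathcal F}|N)\ge H(M). \tag{6}$$

We use Han's inequality in the following form. For a random variable $Z$, an edge set $\mathcal D$ and $1\le y\le|\mathcal D|$, some $y$-element set $\mathcal W\subseteq\mathcal D$ satisfies $H(X_{\mathcal W}|Z)\ge\frac{y}{|\mathcal D|}H(X_{\mathcal D}|Z)$.

The next lemma is proven in Section VIII-B. Its case $\mathcal F=\emptyset$ is the argument known for $K=S$ [3], [4].

**Lemma 2.** *Suppose that $\mathcal F\cup\mathcal D$ separates $\{K,S\}$ from $T$, and that $y=z-|\mathcal F|$ satisfies $1\le y<|\mathcal D|$. Then*
$$H(N)\ge H(X_{\mathcal F})+\frac{y}{|\mathcal D|-y}\,H(M).$$

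### A. Conditions (a) and (b)

Under (b), $R_{\max}=d-z$. Lemma 2, with $\mathcal F=\emptyset$ and $\mathcal D$ a minimum cut from $\{K,S\}$ to $T$, gives $H(N)\ge zH(M)/(d-z)$.

If (a) holds and (b) fails, then $R_{\max}=c$. By (6) and Han's inequality, some $z$ edges of a minimum $S$–$T$ cut have joint entropy at least $zH(M)/c$. By (5), so does $N$.

In both cases $\rho(R)\ge zR/R_{\max}$.

### B. Condition (c)

We may assume that (b) fails, so $R_{\max}=c$. Let $e=(u,v)$ be the edge in (c), and let $\mathcal D$ be the separating set of $z$ edges. Then $X_e$ is a function of $(M,X_{\mathcal D})$.

By (2), $\mathcal D$ is a minimum $K$–$S$ cut, so each of its edges lies on a path from $K$ to $S$. Since $\mathcal G$ is acyclic, $X_{\mathcal D}$ is a function of $N$ alone. For each $f\in\mathcal D$ we therefore have
$$
\begin{aligned}
H(M)-(c-1)&\le H(X_e|N)\le H(X_e|X_{\mathcal D\setminus\{f\}})\\
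&=H(X_e|X_{\mathcal D\setminus\{f\}},M)\le H(X_f|X_{\mathcal D\setminus\{f\}}).
\end{aligned}
$$
The first inequality follows from (6), applied to a minimum cut containing $e$. The equality follows from secrecy against $(\mathcal D\setminus\{f\})\cup\{e\}$. Summing over $f$,
$$H(N)\ge H(X_{\mathcal D})\ge\sum_{f\in\mathcal D}H(X_f|X_{\mathcal D\setminus\{f\}})\ge z\,(H(M)-c+1).$$
Letting $H(M)\to c$ gives $\rho(c)\ge z$. This completes the proof of Theorem 1. ∎

### C. The Lower Bound of Theorem 2

Let $\mathcal F$ attain the minimum in the definition of $z^+$, and let $\mathcal D$ be a minimum $K$–$T$ cut in $\mathcal G-\mathcal F$. Lemma 2 with $y=z-c$, together with (6), gives
$$H(N)\ge H(M)+\frac{z-c}{z^+-z+c}\,H(M)=\frac{z^+}{z^+-z+c}\,H(M).$$
This completes the proof of Theorem 2. ∎

## VI. Proof of Theorem 3

### A. The Network

Let $\ell=2k+1$ and $d=k\ell+1$. We check below that $d$ is indeed $C_{KS-T}$. The network contains a copy of $\mathcal I$, the nodes $K,S,T$, and $d$ nodes called *ports*. The ports are:

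- the sources $s_1,\dots,s_k$ of $\mathcal I$;
- new nodes $s'_j$ and $s''_j$, for $1\le j\le k$;
- $d-3k$ spare ports, each with an edge to $T$.

Every port has one edge from $K$ and one edge to $S$. The symbols on the edges leaving $K$ are the *port symbols*. Those entering $s_j,s'_j,s''_j$ are denoted $Y_j,Y'_j,Y''_j$.

For each $j$ we add a *branch*, consisting of nodes $u_j,w_j,v_j$ and the edges in the following table. The last column is used only for achievability.

| Edge | Name of its symbol | Content in Section VI-B |
|---|---|---|
| $(S,u_j)$ | $B_j$ | $(P_j,\,P'_j,\,b_j)$ |
| $(s_j,u_j)$ | | $Y_j$ |
| $(s'_j,u_j)$ | | $Y'_j$ |
| $(u_j,w_j)$ | $U_j$ | $(P_j,\,b_j+Y_j)$ |
| $(u_j,T)$ | $U'_j$ | $(P'_j,\,Y'_j)$ |
| $(w_j,T)$ | | $(P_j,\,b_j+Y_j)$ |
| $(w_j,v_j)$ | | $b_j+Y_j$ |
| $(t_j,v_j)$ | $Z_j$ | $Y_j$ |
| $(s''_j,v_j)$ | | $Y''_j$ |
| $(v_j,T)$ | $V_j$ | $(b_j,\,Y''_j)$ |

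The network is acyclic, and $C_{K-S}=d$. Each $u_j$ has two edge-disjoint paths to $T$ within its branch. Hence the $k$ edges $(S,u_j)$ form the only minimum $S$–$T$ cut.

There are $d$ edge-disjoint $K$–$T$ paths avoiding this cut. One passes through each spare port, and for each $j$ the others pass through $(s_j,u_j,w_j)$, $(s'_j,u_j)$ and $(s''_j,v_j)$. As $|\mathrm{In}(T)|=d$, we get $C_{KS-T}=z^+=d$.

With $z=k+1$ we have $d>c+z$, so Theorem 2 applies. Its lower bound at $R=k$ is $kd/(d-1)=d/\ell=k+1/\ell$. We write $B=(B_1,\dots,B_k)$.

### B. Achievability

Suppose that $\mathcal I$ is nearly solvable. We first build a non-secure code in which every wiretap set has few possible views. We then secure it with the following lemma, proven in Section VIII-C.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal B$ and $\Omega$ be finite sets with $|\Omega|\ge2$, and let $L\ge1$. Let $\phi_1,\dots,\phi_\tau$ be functions on $\mathcal B\times\Omega$, each taking at most $L|\Omega|$ values. Suppose that the integer $m\ge2$ satisfies*
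$$C_0\,m\,(6L)^\tau\ln|\Omega|\le|\mathcal B|.$$
*Then there are a nonempty $\Omega'\subseteq\Omega$ and maps $f_1,\dots,f_m:\Omega'\to\mathcal B$ such that:*

1. *for each $\nu\in\Omega'$, the values $f_1(\nu),\dots,f_m(\nu)$ are distinct;*
2. *for $N$ uniform on $\Omega'$ and each $i$, the distribution of $\phi_i(f_\mu(N),N)$ does not depend on $\mu$.*

Fix a small $\epsilon>0$ and a code for $\mathcal I$ of size $Q$ with at least $Q^{k-\epsilon}$ good tuples. By taking products of this code with itself, we may assume that $Q$ is as large as we wish. Let $\Sigma=\mathbb Z_Q^\ell$ and $\mathcal B=\Sigma^k$. Let $\Omega\subseteq\mathbb Z_Q^d$ consist of the vectors of port symbols for which $(Y_1,\dots,Y_k)$ is good. Then $Q^{d-\epsilon}\le|\Omega|\le Q^d$.

*The non-secure code.* Given $(B,N)\in\mathcal B\times\Omega$, node $K$ sends the coordinates of $N$ to the ports. Every port forwards its symbol to $S$, and the spare ports also forward theirs to $T$. The copy of $\mathcal I$ runs the given code, so $t_j$ obtains $Y_j$.

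Split $B_j$ into two *blocks* $P_j,P'_j\in\mathbb Z_Q^k$ and one element $b_j\in\mathbb Z_Q$. The branches operate as in the table, with contents padded by zeros. Node $v_j$ obtains $b_j$ by subtracting $Z_j$. In this code $S$ learns $N$, and $T$ learns $(B,N)$.

*Counting views.* We show that if $|\mathcal W|\le k+1$, then $X_{\mathcal W}$ takes at most $Q^d$ values on $\mathcal B\times\Omega$. Each edge symbol is determined by the blocks it carries, the vector $(b_1,\dots,b_k)$, and at most one further element of $\mathbb Z_Q$. There are three cases.

1. Some block is carried by no edge of $\mathcal W$. Then $X_{\mathcal W}$ is described by at most $(2k-1)k+k+(k+1)=d$ elements of $\mathbb Z_Q$.
2. The set $\mathcal W$ contains all $k$ edges $(S,u_j)$. It has at most one other edge, so $k\ell+1=d$ elements suffice.
3. All blocks are carried, but $(S,u_j)\notin\mathcal W$ for some $j$. Carrying all blocks then takes two edges in branch $j$ and at least one in each other branch. So $\mathcal W$ consists of the $k-1$ edges $(S,u_i)$, $i\neq j$, and two edges carrying $k+1$ elements each. The total is $(k-1)\ell+2(k+1)=d$.

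*Securing the code.* Apply Lemma 3 to the functions $X_{\mathcal W}$, $|\mathcal W|\le z$, with $L=Q^\epsilon$. Their number $\tau$ depends only on the network. For $\epsilon<k\ell/\tau$ and large $Q$, we may take
$$m=\left\lfloor \frac{Q^{k\ell-\epsilon\tau}}{C_0\,6^\tau\, d\ln Q}\right\rfloor .$$
Let $N$ be uniform on $\Omega'$ and $M$ uniform on $\{1,\dots,m\}$. The source sends $B=f_M(N)$. By the first conclusion of the lemma, $T$ recovers $M$ from $(B,N)$. By the second, $I(M;X_{\mathcal W})=0$ for every wiretap set.

To base $|\Sigma|=Q^\ell$, we have $H(N)\le d/\ell$ and $H(M)=k-\epsilon\tau/\ell-o(1)$ as $Q\to\infty$. Letting $\epsilon\to0$ gives $\rho(k)\le k+1/\ell$.

### C. Converse

Put $\lambda=1/\ell$, so that $k=(d-1)\lambda$, and suppose that $\rho(k)=k+\lambda$. Take a sequence of $z$-secure codes approaching these rates. Their entropy functions on $(M,N,(X_e)_{e\in\mathcal E})$ are bounded, so a subsequence converges to an almost entropic $h$. This $h$ satisfies all encoding, decoding and secrecy constraints, with $h(M)\ge k$ and $h(N)\le k+\lambda$. We show that $h/\lambda$ restricts to an entropic solution of $\mathcal I$.

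*Step 1: the key budget limits every edge.* By (6),
$$k\le h(M)\le h(B|N)\le\sum_jh(B_j)\le k.$$
Thus $h(M)=h(B)=k$, and $B_1,\dots,B_k,N$ are independent. The eavesdropper can read $B$ and any one further edge $e$, so (5) gives
$$h(X_e|B)\le\lambda\qquad\text{for all }e\in\mathcal E. \tag{7}$$
The port symbols, the symbols inside $\mathcal I$, and the $Z_j$ are determined by $N$. They are thus independent of $B$, and each has $h\le\lambda$.

*Step 2: the port symbols are independent.* For $e\in\mathrm{In}(T)$, secrecy, decoding and (7) give
$$k=h(M|B,X_e)\le h(X_{\mathrm{In}(T)}|B,X_e)\le\sum_{f\in\mathrm{In}(T)\setminus\{e\}}h(X_f|B)\le(d-1)\lambda=k.$$
Equality holds throughout, for every $e$. Therefore
$$h(X_f|B)=\lambda\quad\text{for all } f\in\mathrm{In}(T),\qquad h(X_{\mathrm{In}(T)}|B)=d\lambda. \tag{8}$$
Now $X_{\mathrm{In}(T)}$ is determined by $B$ and the $d$ port symbols. It follows that each port symbol has $h=\lambda$, and that the port symbols and $B$ are mutually independent.

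*Step 3: node $v_j$ must use both of its key inputs.* Fix $j$, and write $B_{-j}=(B_i)_{i\ne j}$. Each of the $d-3$ edges $f\in\mathrm{In}(T)$ outside branch $j$ carries a symbol determined by $(B_{-j},N)$. Since $B_j$ is independent of this pair, $h(X_f|B_{-j})=h(X_f|B)=\lambda$.

The eavesdropper can read the $k+1$ symbols $(B_{-j},U_j,U'_j)$. Hence
$$(d-1)\lambda=h(M|B_{-j},U_j,U'_j)\le h(X_{\mathrm{In}(T)}|B_{-j},U_j,U'_j)\le(d-3)\lambda+h(V_j|U_j).$$
Since $(U_j,Z_j,Y''_j)$ determines $V_j$, we obtain
$$2\lambda\le h(V_j|U_j)\le h(Z_j,Y''_j|U_j)\le h(Z_j)+h(Y''_j)\le2\lambda.$$
Consequently,
$$h(Z_j)=\lambda,\qquad h(Z_j,Y''_j|U_j,V_j)=0. \tag{9}$$

*Step 4: $Z_j$ determines $Y_j$.* By (9) and (7),
$$h(Z_j,Y''_j,U_j|B)\le h(U_j,V_j|B)\le2\lambda.$$
On the other hand, $h(U_j|B)\ge\lambda$ by (8), because $U_j$ determines the symbol on $(w_j,T)$. Also $h(Y''_j|U_j,B)=\lambda$ by Step 2, because $(B,Y_j,Y'_j)$ determines $U_j$.

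The chain rule now gives $h(Z_j|Y''_j,U_j,B)=0$, and so
$$h(Z_j|Y_j,Y'_j,Y''_j,B)=0.$$
The pair $(Z_j,Y_j)$ is determined by $(Y_1,\dots,Y_k)$, which is independent of $(Y'_j,Y''_j,B)$. Thus $h(Z_j|Y_j)=0$. As $h(Z_j)=h(Y_j)=\lambda$, we conclude that $h(Y_j|Z_j)=0$.

The inputs of $t_j$ determine $Z_j$, and hence $Y_j$. Together with Steps 1 and 2, this shows that $h/\lambda$ restricts to an entropic solution of $\mathcal I$. By Claim 2, $\mathcal I$ is nearly solvable. ∎

## VII. Proof of Corollary 1

The following lemma is proven in Section VIII-D. It is a variant of known encodings of entropy functions and matroids by networks [18], [19], adapted to near solvability.

**Lemma 4.** *From a nonempty loopless matroid with rank function $r$, one can compute a multiple-unicast instance that is nearly solvable if and only if $r$ is almost entropic. The instance has an edge for each matroid element, and every entropic solution restricts to $r$ on these edges.*

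Yashfe [11, Theorem 1 and the equivalent statement following it] proved that no algorithm decides whether the rank function of a given finite matroid is almost entropic. Deleting loops does not affect this property, and the empty matroid has it. Part 1 thus follows from Lemma 4 and Theorem 3.

For Part 2 we use the incompatibility of the Fano and non-Fano matroids, as in [21]. Each is representable over some finite field. Since $\overline{\Gamma^*_n}$ is a convex cone, the rank function $r$ of their direct sum is almost entropic. The network built from $r$ by Lemma 4 and Theorem 3 therefore attains the lower bound.

Suppose that a sequence of linear codes approached the bound. By Section VI-C and Lemma 4, $r$ would be a limit of scaled dimension functions of subspace arrangements over finite fields. Along a subsequence, these fields all have characteristic 2 or all have odd characteristic.

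By [22], there is a homogeneous linear inequality that holds for all subspace arrangements in characteristic 2 and fails for the non-Fano rank function. There is another that holds in odd characteristic and fails for the Fano rank function. Such inequalities are preserved by scaling and limits, so both cases are impossible. ∎

## VIII. Proof of Lemmas

### A. Proof of Lemma 1

Supply $M$ to $S$ on $R'$ edges from a new node $S'$, and supply $N$ to $K$ on $\rho'$ edges from a new node $K'$. For a linear code, write $X_{\mathcal W}=\mathbf A_{\mathcal W}M+\mathbf B_{\mathcal W}N$ and put
$$r_N(\mathcal W)=\mathrm{rk}\,\mathbf B_{\mathcal W},\qquad r_{MN}(\mathcal W)=\mathrm{rk}\,[\mathbf A_{\mathcal W}\ \ \mathbf B_{\mathcal W}].$$
Then $I(M;X_{\mathcal W})=r_{MN}(\mathcal W)-r_N(\mathcal W)$.

For large $q$, the local coefficients can be chosen so that all these ranks simultaneously equal the corresponding min-cuts [17]. That is, $r_N(\mathcal W)$ is the least size of an edge set meeting every path that starts at $K'$ and ends with an edge of $\mathcal W$. The same holds for $r_{MN}(\mathcal W)$, with paths starting at $K'$ or $S'$.

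*Decoding.* Take a minimum cut for $r_{MN}(\mathrm{In}(T))$. If it contains all edges leaving $S'$, its other edges separate $K'$ from $T$, so its size is at least $R'+r_N(\mathrm{In}(T))$.

Otherwise it separates $S$ from $T$. It also either contains all edges leaving $K'$ or separates $K$ from $T$. By the hypotheses, its size is at least $R'+\rho'\ge R'+r_N(\mathrm{In}(T))$. In all cases $I(M;X_{\mathrm{In}(T)})=R'$, so $T$ decodes.

*Secrecy.* Let $\mathcal W$ be covered, and let $\mathcal D$ be a minimum cut for $r_N(\mathcal W)$. If $|\mathcal D|=|\mathcal W|$, both ranks equal $|\mathcal W|$ and we are done. So assume $|\mathcal D|<|\mathcal W|\le\rho'$.

Let $\mathcal X$ be the set of nodes of $\mathcal G'$ that are unreachable from $K'$ once $\mathcal D$ is deleted. Then $K\notin\mathcal X$. The set $\mathcal D$ contains every edge of $\mathcal G'$ entering $\mathcal X$ and every edge of $\mathcal W$ with no endpoint in $\mathcal X$. If $S$ were in $\mathcal X$, the covering condition would give $|\mathcal D|\ge|\mathcal W|$.

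Hence $S$ is reachable from $K'$ without using $\mathcal D$. It follows that $\mathcal D$ also meets all paths from $S'$ to $\mathcal W$. Thus $r_{MN}(\mathcal W)\le|\mathcal D|=r_N(\mathcal W)$. ∎

### B. Proof of Lemma 2

Choose a $y$-element set $\mathcal W\subseteq\mathcal D$ by Han's inequality, conditioned on $X_{\mathcal F}$. The message is determined by $(X_{\mathcal F},X_{\mathcal D})$ and is independent of $(X_{\mathcal F},X_{\mathcal W})$. Therefore
$$\frac{|\mathcal D|}{y}\,H(X_{\mathcal W}|X_{\mathcal F})\ge H(X_{\mathcal D}|X_{\mathcal F})\ge H(X_{\mathcal W}|X_{\mathcal F})+H(M).$$
So $H(X_{\mathcal W}|X_{\mathcal F})\ge yH(M)/(|\mathcal D|-y)$. Applying (5) to $\mathcal F\cup\mathcal W$ proves the lemma. ∎

### C. Proof of Lemma 3

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the core. We use the bound of Bell, Chueluecha, and Warnke [14, Theorem 1], which refines [12], [13]. It states that there is a constant $C_0$ such that, for all $m,s\ge2$, every family of at least $(C_0m\ln s)^s$ distinct $s$-element sets contains a sunflower with $m$ members.

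Let $s=|\Omega|$. The *profile* of a map $f:\Omega\to\mathcal B$ is the list of the $\tau$ multisets
$$\{\phi_i(f(\nu),\nu):\nu\in\Omega\},\qquad 1\le i\le\tau.$$
For each $i$, the number of possible multisets is at most
$$\binom{\lfloor Ls\rfloor+s}{s}\le(\mathrm e(L+1))^s\le(6L)^s.$$
Hence some profile is shared by at least $\big(|\mathcal B|/(6L)^\tau\big)^s\ge(C_0m\ln s)^s$ maps.

The graphs of these maps are distinct $s$-element subsets of $\Omega\times\mathcal B$. So the graphs of some $m$ of them, $f_1,\dots,f_m$, form a sunflower. Let $\Omega'$ be the set of points of $\Omega$ that do not occur in the core. It is nonempty because the maps are distinct.

If two of the maps agree at $\nu$, the common point of their graphs lies in the core, so $\nu\notin\Omega'$. This proves the first conclusion.

Outside $\Omega'$, all $m$ maps agree. Removing this common contribution from their equal profiles leaves equal multisets over $\Omega'$. This proves the second conclusion. ∎

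### D. Proof of Lemma 4

A *relay* of some symbols is a new node that receives them and has a single outgoing edge. The symbol on this edge is the output of the relay, and the head of the edge passes it on wherever it is needed.

*Step 1: an instance with repeated demands.* Let the matroid have rank $r_0$. The sources are $Y=(Y_1,\dots,Y_{r_0})$ and one symbol $\alpha_x$ for each element $x$. For each $x$, let $X_x$ be the output of a relay of $Y$, and let $\Gamma_x$ be the output of a relay of $(\alpha_x,X_x)$. The demands are as follows.

- (i) For each basis $A$, a node receiving $(\alpha_x,\Gamma_x)_{x\in A}$ demands all of $Y$.
- (ii) For each circuit $C$ and each $x\in C$, a node receiving $\Gamma_x$ and $X_{C\setminus\{x\}}$ demands $\alpha_x$.

Suppose that $r$ is almost entropic, and take $\mathcal L$ from Claim 1. Identify $Y$ with the coordinates in one fixed basis. When $Y$ comes from a word of $\mathcal L$, that word is unique, and we let $X_x$ be its coordinate $x$. Otherwise $X_x$ is arbitrary. Put $\Gamma_x=\alpha_x+X_x$. Every source tuple whose $Y$ comes from $\mathcal L$ is good, so the instance is nearly solvable.

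Conversely, let $h$ be an entropic solution, and let $\alpha$ denote all the $\alpha_x$. For a basis $A$, demand (i) gives
$$r_0=h(Y|\alpha)\le h(\Gamma_A|\alpha)\le h(X_A)\le r_0.$$
Hence $h(X_J)=|J|$ for every independent set $J$. Every element lies in a basis, so also $h(\Gamma_x|\alpha_x)=1$. Since $h(X_x)\le1$, it follows that
$$h(X_x|\Gamma_x,\alpha_x)=h(X_x|\alpha_x)-h(\Gamma_x|\alpha_x)=0.$$

In demand (ii), put $Z=X_{C\setminus\{x\}}$. The pair $(\Gamma_x,Z)$ determines $\alpha_x$, and therefore $X_x$. As $\alpha_x$ is independent of $(X_x,Z)$,
$$1\ge h(\Gamma_x|Z)\ge h(\alpha_x,X_x|Z)=1+h(X_x|Z).$$
Thus each element of a circuit is determined by the others. For any set $J$ of elements, a maximal independent subset then determines $X_J$, so $h(X_J)=r(J)$. In particular, $r$ is almost entropic.

*Step 2: removing repeated demands.* We use the gadget of Dougherty and Zeger [20]. Suppose that a source symbol $Y_0$ is demanded at both $t$ and $t'$. Remove these two demands, and give $t$ and $t'$ new outgoing edges with symbols $Z$ and $Z'$. Add a source $\beta$ and a relay of $(\beta,Z)$ with output $\Gamma$. A new node receiving $(\beta,\Gamma)$ demands $Y_0$, and a new node receiving $(\Gamma,Z')$ demands $\beta$.

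A code for the old instance extends by sending the decoded values as $Z,Z'$ and setting $\Gamma=\beta+Z$. Every old good tuple remains good for all $Q$ values of $\beta$, so near solvability is preserved.

In an entropic solution of the new instance, $\beta$ is independent of $(Y_0,Z,Z')$. The first new demand gives $h(Y_0|Z)=h(Y_0|Z,\beta)=0$. The pair $(\Gamma,Z')$ determines $\beta$ and hence $Y_0$, so
$$1\ge h(\beta,Y_0|Z')=1+h(Y_0|Z').$$
Thus the solution restricts to an entropic solution of the old instance.

Each application reduces the number of surplus demands by one. When none remain, give each undemanded source its own terminal, joined to it by one edge. The result is a multiple-unicast instance, and Claim 2 completes the proof. ∎

## IX. Conclusion

For secure unicast over an acyclic network with one non-source key node, min-cuts determine whether the key rate $z$ of [1] can be reduced at capacity. They also bound the reduction, which can approach a factor of $z/C_{S-T}$. No algorithm determines whether the lower bound is met. Linear codes always achieve capacity in this model, but not always with the least key.

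Our undecidability result concerns exact equality, and $z$ grows with the instance. The minimum key rate for fixed $z$ remains open, even for $z=2$ and $C_{S-T}=1$. We also do not know whether it can be efficiently approximated within a constant factor when $C_{K-S}<C_{KS-T}-C_{S-T}$.

## Appendix: Proof of Claims

### A. Proof of Claim 1

Fix $\delta>0$. Choose finite random variables $(X_i)_{i\in I}$ and a logarithm base $\gamma>1$ such that $|H(X_J)-h(J)|\le\delta$ for all $J\subseteq I$. Let $\mathcal T$ be the set of strongly jointly typical sequences of length $n$. View each such sequence as a word indexed by $I$, whose coordinate $i$ is the sequence of values of $X_i$.

For a small enough typicality parameter and large $n$, the standard counting bounds [16] give the following.

- The set $\mathcal T$ has at least $\gamma^{n(h(I)-2\delta)}$ words.
- Each coordinate takes at most $\gamma^{n(1+2\delta)}$ values on $\mathcal T$.
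- If $h(i|J)=0$, each value of the coordinates in $J$ occurs with at most $\gamma^{3n\delta}$ values of coordinate $i$.

Order each list of values in the last item. For each word, record the position of its coordinate $i$ in the relevant list, for all pairs $(i,J)$ with $h(i|J)=0$. There are at most $\kappa=|I|2^{|I|}$ such pairs.

Let $\mathcal L$ be a largest set of words with the same record. All the required dependences hold exactly on $\mathcal L$, and
$$|\mathcal L|\ge\gamma^{n(h(I)-2\delta-3\kappa\delta)}.$$
Relabel each coordinate injectively by elements of $\mathbb Z_Q$, where $Q=\lceil\gamma^{n(1+2\delta)}\rceil$. For small $\delta$ and large $n$, we get $|\mathcal L|\ge Q^{h(I)-\epsilon}$. ∎

### B. Proof of Claim 2

Suppose that the instance is nearly solvable. Given a code with at least $Q^{k-\epsilon}$ good tuples, let the source tuple be uniform on them, and take entropies to base $Q$. All conditions for an entropic solution hold, except that the joint source entropy is only known to lie in $[k-\epsilon,k]$. A subsequential limit as $\epsilon\to0$ is an entropic solution.

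Conversely, apply Claim 1 to an entropic solution, with $I$ the set of all source and edge symbols. The sources determine all symbols, so $h(I)=k$. The dependences on $\mathcal L$ define encoding and decoding functions, which we extend arbitrarily to other inputs. By induction in topological order, this code reproduces each word of $\mathcal L$ from its source coordinates and decodes correctly on it. It therefore has at least $|\mathcal L|\ge Q^{k-\epsilon}$ good tuples. ∎
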